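\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\newcommand{\Ostd}{\mathcal{O}_1}
\newcommand{\Oext}{\mathcal{O}_{01}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\NPpoly}{\mathrm{NP/poly}}

\begin{document}
\pagestyle{plain}

\title{Nearly tight conditional lower bounds for computing maximal autarkies deterministically with simple oracle queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kullmann and Marques-Silva compute a maximal autarky for a clause-set $F$ with $n$ variables by about $2\sqrt n$ calls of an extended SAT oracle. They conjecture that $\Omega(\sqrt n)$ calls are necessary once cardinality constraints are excluded, and ask how to formalise this exclusion. We consider deterministic algorithms whose calls consist of the standard translation of $F$ plus arbitrary clauses with at most $k$ new variables. Unless $\coNP \subseteq \NPpoly$, every such polynomial-time algorithm needs $\Omega(n^{-\varepsilon}\sqrt{n/2^k})$ calls in the worst case, for every $\varepsilon>0$ and infinitely many $n$. Under the non-uniform nondeterministic exponential-time hypothesis, $n^{-\varepsilon}$ improves to $1/\log n$. Some loss is unavoidable, since we give a polynomial-time algorithm with $k=0$ and $O(\sqrt{n/\log n})$ calls. For algorithms which see the clauses of $F$ only through the oracle and add at most $n^4$ clauses per call, the optimal number of calls is unconditionally $\Theta(\sqrt{n/(2^k\log n)})$, for even $n$ and $2^k \le n/\log^3 n$.
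\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{autarky} for a clause-set $F$ is a partial assignment under which each clause of $F$ is either satisfied or left untouched. The clauses satisfied by autarkies play no role in the inconsistency of $F$. A \emph{maximal autarky} removes all of them at once, and what remains is the \emph{lean kernel}; see \cite{KBK} for an overview. A SAT solver can search for autarkies via a translation $t(F)$ whose solutions are the autarkies of $F$ (\cite{LS,MIMML}). For $n$ variables, binary search on the size of the autarky takes about $\log_2 n$ calls, but the cardinality constraints involved performed poorly in the experiments of \cite{MIMML}.

Kullmann and Marques-Silva \cite{KM} therefore add only positive ``steering clauses'' to $t(F)$. Their algorithm $\mathcal A_{01}$ makes at most $2\lceil\sqrt n\rceil$ calls of the \emph{extended} oracle $\Oext$, which returns a satisfying assignment or the variables of a resolution refutation. In \cite[Section 6]{KM} they conjecture that, for suitably restricted calls, $\Omega(\sqrt n)$ calls of $\Oext$ are needed, and $\Omega(n)$ calls of the \emph{standard} oracle $\Ostd$, which gives no information on refutations. They leave open what the restriction should be.

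\paragraph{What makes a query simple.}
We restrict just one quantity, the number of new variables. A \emph{$k$-steering algorithm} is a deterministic algorithm whose calls have the form $t(F)\cup G$, where $G$ has at most $k$ variables not occurring in $t(F)$. The clauses of $G$ may have any length and any signs, and the algorithm may analyse $F$ in order to choose them. Calls are counted for the worst legal answers of the oracle. Our main result, Theorem \ref{thm:main}, is that every polynomial-time $k$-steering algorithm needs, for infinitely many $n$,
\begin{itemize}
\item $\Omega(n^{-\varepsilon}\sqrt{n/2^k})$ calls of $\Oext$ for every $\varepsilon>0$, unless $\coNP\subseteq\NPpoly$;
\item $\Omega(\sqrt{n/2^k}/\log n)$ calls of $\Oext$, under the non-uniform nondeterministic exponential-time hypothesis.
\end{itemize}
This holds already for computing the lean kernel. Some hypothesis is needed, since for $\mathrm P=\mathrm{NP}$ no calls are required. The case $k=0$ conditionally confirms the exponent $1/2$ of the first conjecture.

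Taken literally, however, both conjectures fail in this model. With at most $n$ positive steering clauses per call, $O(\sqrt{n/\log n})$ calls of $\Oext$ or $O(\sqrt{n\log n})$ calls of $\Ostd$ suffice (Theorem \ref{thm:explicit}). The dependence on $k$ is also the right one. For $2^k\le n/\log^3 n$, a polynomial-time algorithm which is given a table depending only on $n$ and $k$ needs just $O(\sqrt{n/(2^k\log n)})$ calls of $\Ostd$ (Theorem \ref{thm:upper}). This is unconditionally optimal among algorithms which add polynomially many clauses and do not read the clauses of $F$ (Corollary \ref{cor:tight}). In this range each new variable thus saves a factor $\sqrt2$.

\paragraph{The method.}
The hard instances have their autarkies arranged in a single chain, which an adversary constructs while answering the calls. The main difficulty is that the algorithm reads $F$ before its first call, so that the adversary is no longer free to choose $F$. We resolve this by a fixed-point argument (Lemma \ref{lem:fix}). Consider an efficient procedure which reads a list of formulas and adaptively asks for solutions of some of them. Unless unsatisfiability has short non-uniform proofs, there is a list on which it asks for precisely the satisfiable ones. We apply this to the joint run of algorithm and adversary, and obtain an input on which all decisions of the adversary are true.

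\paragraph{Related literature.}
The closest work is \cite{KM}, and we know of no earlier polynomial lower bound for a general class of autarky algorithms. Upper bounds for oracles returning witnesses are studied in \cite{MJ}. Lower bounds for algorithms seeing a formula only through queries are known for witness finding (\cite{KRW}) and for approximate counting (\cite{CCKM}). The number of auxiliary variables is an established measure for CNF encodings, where $k$ of them yield a disjunction of $2^k$ clause-sets (\cite{EKMS}). Our upper bound combines this with random clauses, in the manner of Ajtai's depth-three circuits for approximate majority (\cite{Aj}). The separate treatment of wide and narrow clauses by the adversary is familiar from restriction arguments in circuit complexity.

Lemma \ref{lem:fix} belongs to the tradition of deriving a non-uniform collapse from savings in oracle calls (\cite{Ka,ABG}). For procedures ignoring the solutions it concerns \emph{membership comparability} (\cite{Og}; see \cite{BD} for recent work). Procedures which receive solutions resemble the interactive computations of \cite{KPT}. The proof combines a coupling in the style of \cite{McD} with a hybrid argument, and with the use of the minimax theorem known from \cite{LY,Dr}.

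\paragraph{Overview.}
Sections \ref{sec:prelim} and \ref{sec:oracles} give the background and the model. Section \ref{sec:chains} introduces the hard instances and the adversary, and proves the unconditional lower bound. Section \ref{sec:main} proves the main theorem. The upper bounds follow in Section \ref{sec:alg}, and open problems in Section \ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Our notation mostly follows \cite{KM}. Clauses are finite sets of literals without complementary pairs, $\bot$ is the empty clause, and $\top$ is the empty clause-set. We write $n(F):=|\var(F)|$, and $\lit(V)$ for the set of literals over $V$. A set of variables \emph{hits} a set of positive clauses if it intersects each of them.

Autarkies for $F$ assign only variables of $F$. The \emph{composition} of autarkies $\varphi,\psi$ agrees with $\varphi$ on $\var(\varphi)$ and with $\psi$ on $\var(\psi)\setminus\var(\varphi)$, and is again an autarky. Hence all maximal autarkies have the same set of variables, denoted by $A(F)$. The lean kernel consists of the clauses without a variable from $A(F)$, and its variables are $\var(F)\setminus A(F)$.

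Two clauses are resolvable if they clash in exactly one literal. All \emph{derivations} are tree resolution derivations, and the \emph{var-set} of a derivation is the set of variables in its axioms. We use two standard facts. If $F$ implies a clause $C$ but no proper sub-clause of $C$, then $C$ has a derivation from $F$. And a decision tree whose branches all falsify a clause of $F$ can be converted in polynomial time into a refutation of $F$.

Let $\mathrm{UNSAT}_s$ be the set of unsatisfiable clause-sets over the variables $1,\dots,s$ with clauses of length at most $3$. A nondeterministic circuit accepts an input if some value of its guess bits yields output $1$. We use two hypotheses.
\begin{description}
\item[(H1)] $\coNP\not\subseteq\NPpoly$. Equivalently, $\mathrm{UNSAT}_s$ has no nondeterministic circuits of size $s^{O(1)}$. This holds unless the polynomial hierarchy collapses (\cite{Yap}).
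\item[(H2)] There is $\delta>0$ such that, for infinitely many $s$, $\mathrm{UNSAT}_s$ has no nondeterministic circuit of size $2^{\delta s}$. This is the non-uniform nondeterministic exponential-time hypothesis (compare \cite{CGIMPS}).
\end{description}

\section{Oracles and steering algorithms}\label{sec:oracles}

An \emph{extended SAT oracle} $\Oext$ maps a satisfiable clause-set to $(1,\psi)$ for some satisfying assignment $\psi$, and an unsatisfiable one to $(0,V)$ for the var-set $V$ of some refutation. We call all such answers \emph{legal}. A \emph{standard SAT oracle} $\Ostd$ omits $V$.

\begin{definition}[\cite{MIMML,KM}]
The \textbf{translation} $t(F)$ has three variables $v,t(v),t(\ol v)$ for each $v\in\var(F)$. With $t(C):=\{t(x):x\in C\}$, its clauses are:
\begin{enumerate}
\item the autarky clauses $\{\ol{t(\ol x)}\}\cup t(C\setminus\{x\})$ for $x\in C\in F$;
\item the AMO-clauses $\{\ol{t(v)},\ol{t(\ol v)}\}$ for $v\in\var(F)$;
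\item the indicator clauses $\{\ol v,t(v),t(\ol v)\}$, $\{\ol{t(v)},v\}$, $\{\ol{t(\ol v)},v\}$ for $v\in\var(F)$.
\end{enumerate}
The \textbf{code} of a partial assignment $\varphi$ is the total assignment to $\var(t(F))$ with $v=1$ iff $v\in\var(\varphi)$, and $t(x)=1$ iff $\varphi(x)=1$.
\end{definition}

The satisfying assignments of $t(F)$ are precisely the codes of the autarkies for $F$ (\cite[Lemma 13]{KM}). So for a set $P$ of positive clauses over $\var(F)$, the clause-set $t(F)\cup P$ is satisfiable iff $A(F)$ hits $P$. Moreover, every legal answer $(0,V)$ for $t(F)\cup P$ has $V\cap A(F)=\emptyset$ (\cite[Corollary 22]{KM}).

\begin{definition}\label{def:steer}
Let $k=k(n)$ be any function into $\mathbb N_0$. A \textbf{$k$-steering algorithm} is a deterministic algorithm such that for every input $F$ and every oracle:
\begin{enumerate}
\item each call has the form $t(F)\cup G$, where the set $G$ of \textbf{steering clauses} has at most $k(n(F))$ \textbf{new variables}, that is, variables outside $\var(t(F))$;
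\item the output is $A(F)$, possibly together with a maximal autarky.
\end{enumerate}
It \textbf{needs} $q$ calls on $F$ if it makes at least $q$ calls for some oracle. It is \textbf{oblivious} if it receives only $\var(F)$ and specifies its calls by $G$.
\end{definition}

We may assume that no call is repeated. Then every sequence of legal answers comes from some oracle.

\begin{example}
Algorithm $\mathcal A_{01}$ partitions $\var(F)$ into about $\sqrt n$ positive clauses of length about $\sqrt n$. Each answer decides either a whole clause or a variable from every clause, and decided variables are removed from the steering clauses. In \cite{KM} they are also removed from $t(F)$, while Definition \ref{def:steer} keeps $t(F)$ fixed. This does not affect the bound $2\lceil\sqrt n\rceil$, provided the autarkies found are composed. In this form $\mathcal A_{01}$ is an oblivious $0$-steering algorithm.
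\end{example}

\section{Chains of autarkies}\label{sec:chains}

For $F=\{\{1\},\dots,\{n\}\}$ the variables $1,\dots,n$ are unconstrained in $t(F)$, so steering clauses can use them as if they were new. To prevent this we need instances with very few autarkies.

\begin{definition}\label{def:chain}
Consider \textbf{blocks} $u\in\{1,\dots,r\}$, each with its own set $X_u$ of variables and two further variables $a_u,b_u$. The \textbf{frame} $F_0$ has for each block $u$ the clauses
\[
\{a_u\},\quad\{b_u\},\quad\{\ol{a_u},b_u\},\quad\{a_u,\ol{b_u}\},\quad\{a_u,x\}\ \text{ for } x\in\lit(X_u),
\]
and the \textbf{padding clauses} $\{\ol{a_u},b_u\}\cup X_u$ and $\{\ol{a_u},b_u,a_v\}$ for $v\ne u$. Given clause-sets $H_u$ and $H_{u,v}$ ($v\neq u$) over $X_u$, let $F$ consist of $F_0$ and, for each block $u$, the clauses
\[
\{\ol{a_u}\}\cup C\ \text{ for } C\in H_u,\qquad \{\ol{a_u},a_v\}\cup C\ \text{ for } v\ne u,\ C\in H_{u,v}.
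\]
Block $u$ is \textbf{dead} if $H_u$ is unsatisfiable, and \textbf{live} if exactly one total assignment $\sigma_u$ to $X_u$ satisfies $H_u$. A live block $u$ \textbf{points to} $v$ if $\sigma_u$ falsifies a clause of $H_{u,v}$.

We call $F$ a \textbf{chain} if all blocks are dead or live, and the live blocks can be listed as $u_1,\dots,u_d$ such that $u_1$ points to no block, while $u_i$ for $i>1$ points precisely to $u_{i-1}$.
\end{definition}

\begin{lemma}\label{lem:chain}
The autarkies for a chain are precisely $\varphi_0,\dots,\varphi_d$, where $\varphi_i$ sets $a_u=b_u=1$ and assigns $X_u$ by $\sigma_u$ for $u\in\{u_1,\dots,u_i\}$, and assigns nothing else.
\end{lemma}
\begin{proof}
The assignment $\varphi_i$ satisfies all clauses of the blocks $u_1,\dots,u_i$. It can touch a clause of another block only in a positive literal $a_v$, and then satisfies it.

Conversely, let $\varphi$ be an autarky. By the unit clauses it sets no $a_u$ or $b_u$ to $0$. If it assigns a variable of block $u$, then the binary clauses of the frame force $a_u=b_u=1$. So $\varphi$ satisfies $H_u$, and $u$ is live. By uniqueness, $\varphi$ assigns all of $X_u$, according to $\sigma_u$. If $u$ points to $v$, then $\varphi(a_v)=1$ follows. So the blocks touched by $\varphi$ form an initial segment of the list. \qed
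\end{proof}

Let $Z_u$ be the set of variables of $t(F)$ arising from $X_u\cup\{a_u,b_u\}$, and let $\lambda_u:=t(a_u)$, $\mu_u:=t(b_u)$. The variables $t(\ol{a_u})$ and $t(\ol{b_u})$ are called \emph{null}; they are set to $0$ by unit clauses of $t(F_0)$. Note that $t(F_0)\subseteq t(F)$.

\subsection{Refutations with predictable var-sets}

The adversary has to name the exact var-set of a refutation while it knows only part of the chain. The padding clauses make this possible.

\begin{definition}
A \textbf{state} consists of a list $u_1,\dots,u_j$ of distinct \textbf{open} blocks, with total assignments $\sigma_{u_i}$ to $X_{u_i}$, and a disjoint set of \textbf{closed} blocks. The other blocks are \textbf{free}. A chain \textbf{fits} the state if its list of live blocks begins with $u_1,\dots,u_j$, with these assignments, and all closed blocks are dead. For $0\le i\le j$ let $\alpha_i$ be the code of $\varphi_i$, which depends only on the state.

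The \textbf{summary} $K$ of the state consists of the following labelled clauses:
\begin{enumerate}
\item $\{\ol{\lambda_u}\}$ for closed $u$, with label $Z_u$;
\item $\{\ol{\lambda_u},t(x)\}$ for open $u$ and literals $x$ with $\sigma_u(x)=1$, with label $Z_u$;
\item $\{\ol{\lambda_{u_i}},\lambda_{u_{i-1}}\}$ for $1<i\le j$, with label $Z_{u_i}\cup\{\lambda_{u_{i-1}}\}$;
\item if $j\ge1$, then $\{\ol{\lambda_u},\lambda_{u_j}\}$ for free $u$, with label $\{\lambda_{u_j}\}\cup\bigcup_{v\text{ free}}Z_v$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:summary}
If the chain $F$ fits the state, then every $D\in K$ has a derivation from $t(F)$ whose var-set is exactly the label of $D$.
\end{lemma}
\begin{proof}
\emph{Detours.} We first derive $\{\ol{\lambda_u},\mu_u\}$ with var-set exactly $Z_u$. For $y\in X_u$, resolve $\{\ol y,t(y),t(\ol y)\}$ successively with
\[
\{\ol{t(y)},\lambda_u\},\quad \{\ol{t(\ol y)},\lambda_u\},\quad \{\ol{\lambda_u},\mu_u\},\quad \{\ol{t(y)},y\},
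\]
obtaining $\{\ol{t(y)},\mu_u\}$. These clauses reduce the autarky clause $\{\ol{\lambda_u},\mu_u\}\cup t(X_u)$ to $\{\ol{\lambda_u},\mu_u\}$. Resolve the result successively with
\[
\{\ol{\mu_u},b_u\},\quad \{\ol{b_u},\mu_u\},\quad \{\ol{a_u},\lambda_u\},\quad \{\ol{\lambda_u},a_u\},
\]
where the two middle clauses come from indicator clauses by resolving away the null variables. We arrive at $\{\ol{\lambda_u},\mu_u\}$ again, and have used all of $Z_u$.

Now let $D'$ be a derived clause with $\ol{\lambda_u}\in D'$ and $\mu_u\notin\var(D')$. Resolving it with the axiom $\{\ol{\mu_u},\lambda_u\}$ and then with the clause just derived yields $D'$ again, and adds $Z_u$ to the var-set. If the second step uses instead the axiom $\{\ol{\lambda_u},\mu_u,\lambda_v\}$, where $v\neq u$ and $\ol{\lambda_v}\notin D'$, then we obtain $D'\cup\{\lambda_v\}$.

\emph{Types 1--3.} Let $u$ be the block with $\ol{\lambda_u}\in D$, and let $T$ consist of the clauses of $t(F)$ with all variables in the label. Consider a total assignment satisfying $T$ with $\lambda_u=1$. By the AMO-clauses and the clauses $\{\ol{\lambda_u}\}\cup t(C)$ for $C\in H_u$, the literals $x\in\lit(X_u)$ with $t(x)=1$ form a partial assignment satisfying $H_u$. So $u$ is live, and $t(x)=\sigma_u(x)$ for all $x\in\lit(X_u)$. For type 3, block $u$ points to $v=u_{i-1}$, and a clause $\{\ol{\lambda_u},\lambda_v\}\cup t(C)$ with $C\in H_{u,v}$ falsified by $\sigma_u$ forces $\lambda_v=1$. Thus $T$ implies $D$ in all three cases.

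Every proper sub-clause of $D$ is falsified by the code of $\varphi_0$ or by the code of $\varphi_d$, and both codes satisfy $T$. Hence $D$ has a derivation from $T$, and after a detour its var-set equals the label. This argument applies to every dead or live block, whether or not it is free.

\emph{Type 4.} For free $v$ let $D_v:=\{\ol{\lambda_v}\}$ if $v$ is dead, and $D_v:=\{\ol{\lambda_v},\lambda_{u_j}\}$ otherwise. In the second case the pointers lead from $v$ through free blocks to $u_j$. So by the previous part, $D_v$ has a derivation whose var-set contains $Z_v$ and is contained in the label. Start with $D_u$, and add $\lambda_{u_j}$ by a detour. Then, for each free $v\ne u$ in turn, add $\lambda_v$ by a detour and remove it by resolution with $D_v$. The result is $\{\ol{\lambda_u},\lambda_{u_j}\}$, and the var-set is the label. \qed
\end{proof}

\begin{lemma}\label{lem:unsat}
Consider a state and a clause-set $G$ with at most $k$ new variables. Assume that for every total assignment $\beta$ to the new variables:
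\begin{enumerate}
\item for each $i<j$, the assignment $\alpha_i\cup\beta$ falsifies a clause of $G$;
\item $\alpha_j\cup\beta$ falsifies a clause of $G$ whose variables from free blocks are all null.
\end{enumerate}
Then there is a set $V$ such that $(0,V)$ is a legal answer for $t(F)\cup G$ for every fitting chain $F$. It can be computed from $F_0$, $G$ and the state in time polynomial in their size and in $2^k$.
\end{lemma}
\begin{proof}
We build a decision tree for $t(F_0)\cup K\cup G$. Branch on the new variables, and then on $\lambda_{u_1},\dots,\lambda_{u_j}$ in this order, stopping at the first value $0$. This gives at most $2^k(j+1)$ branches, which we continue by unit-clause propagation in $t(F_0)\cup K$.

From $\lambda_u=0$, propagation sets all of $Z_u$ to $0$. From $\lambda_u=1$ for open $u$, it assigns $Z_u$ as $\alpha_j$ does, using type 2. If a branch stops with $\lambda_{u_{i+1}}=0$, then types 1, 3 and 4 give $\lambda_u=0$ for all $u\notin\{u_1,\dots,u_i\}$, and so we reach $\alpha_i$. If all $j$ values are $1$, then we reach $\alpha_j$ on the open blocks, the closed blocks and the null variables. In both cases a clause of $G$ is falsified.

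Writing the propagation steps as branchings, we get a decision tree of polynomial size, and from it a refutation of $t(F_0)\cup K\cup G$. Let $V$ be the union of its var-set and the labels of its axioms from $K$. Replacing these axioms by the derivations of Lemma \ref{lem:summary} yields a refutation of $t(F)\cup G$ with var-set $V$. \qed
\end{proof}

\subsection{The adversary}

An \emph{opening rule} receives a free block $u$ and a list of non-null variables from $Z_u$, possibly empty and possibly with repetitions. It appends $u$ to the open blocks, and supplies $\sigma_u$ such that at least a quarter of the entries of the list are true under the new $\alpha_j$. Here and below, $j$ is the current number of open blocks.

\begin{definition}\label{def:adv}
Fix a frame, an opening rule and a real number $w\ge0$. A clause is \textbf{wide} if none of its literals from open blocks is true under $\alpha_j$, and more than $w$ free blocks have a non-null variable occurring positively in it. The \textbf{adversary} starts with all blocks free, and treats a call with steering clauses $G$ as follows.
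\begin{enumerate}
\item While $G$ has wide clauses:
\begin{enumerate}
\item Choose a free block $u$ which maximises the number of wide clauses containing a non-null variable of $Z_u$ positively.
\item List one such variable for each of these clauses, and open $u$ with this list.
\end{enumerate}
\item If $\alpha_i\cup\beta$ satisfies $G$ for some $i\le j$ and some total assignment $\beta$ to the new variables, then answer $(1,\alpha_i\cup\beta)$.
\item Otherwise choose for each $\beta$ a clause of $G$ falsified by $\alpha_j\cup\beta$, and close all free blocks with a non-null variable in this clause. Answer $(0,V)$ as in Lemma \ref{lem:unsat}.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:adv}
Assume that there are $q<\frac15\sqrt{r/(2^k\ln m)}$ calls, each with at most $m$ steering clauses and at most $k$ new variables, where $m\ge3$. Let $w:=2\sqrt{r\ln m/2^k}$.
\begin{enumerate}
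\item All answers are legal for every chain fitting the state reached.
\item For every set $M$ of variables, one more block can be opened or closed such that $A(F)\ne M$ for every chain $F$ fitting the new state.
\end{enumerate}
\end{lemma}
\begin{proof}
A chain fitting a state also fits all earlier states. So Part 1 follows from Lemmas \ref{lem:chain} and \ref{lem:unsat}.

During Step 1 no clause becomes wide. By averaging, the list covers at least a fraction $w/r$ of the wide clauses, and at least a quarter of these cease to be wide. After $i$ openings at most $m\,e^{-iw/(4r)}$ wide clauses are left, so Step 1 opens at most $(4r/w)\ln m+1$ blocks.

A clause chosen in Step 3 is not wide, and has no true literal. Its variables from free blocks occur positively, since $\alpha_j$ is $0$ on them. So Step 3 closes at most $2^kw$ blocks. Altogether one call uses up at most
\[
(4r/w)\ln m+1+2^kw\;=\;4\sqrt{2^kr\ln m}+1\;\le\;5\sqrt{2^kr\ln m}
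\]
free blocks, and after $q$ calls some block $u$ is still free. Close it if $a_u\in M$, and open it otherwise. Part 2 now follows from Lemma \ref{lem:chain}. \qed
\end{proof}

\begin{theorem}\label{thm:obl}
Let $n\ge 2$ be even and $m\ge3$. Every oblivious $k$-steering algorithm with at most $m$ steering clauses per call, whatever its running time, needs
\[
\max\Big(\frac18\sqrt{\frac{n}{2^k\ln m}},\ \frac n{2m}\Big)
\]
calls of $\Oext$ on some $F$ with $n(F)=n$.
\end{theorem}
\begin{proof}
Take $r:=n/2$ and $X_u:=\emptyset$. All non-null variables of an open block are true under $\alpha_j$, so the opening rule is trivial. Every state has a fitting chain, with all $H_u,H_{u,v}\in\{\top,\{\bot\}\}$. Since the algorithm is oblivious, the chain can be chosen after the run. Lemma \ref{lem:adv}, with the output as $M$, gives the first bound, as $5\sqrt2<8$.

For the second bound use $w:=0$. Then each call opens at most $m$ blocks and closes none, so a block is still free after fewer than $r/m$ calls, and we conclude in the same way. \qed
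\end{proof}

In particular, $\mathcal A_{01}$ is optimal up to a constant factor among the oblivious algorithms with $O(\sqrt n)$ steering clauses per call.

\section{The lower bound for algorithms reading their input}\label{sec:main}

\subsection{Self-fulfilling inputs}

\begin{definition}
Consider disjoint non-empty sets $U,Y\subseteq\{0,1\}^\ell$, and for each $y\in Y$ a \textbf{witness} $\omega(y)$ of length at most $\ell$. A \textbf{prober} of cost $T$ is a deterministic program whose length and running time are at most $T$. It reads strings $x_1,\dots,x_R\in\{0,1\}^\ell$ and \textbf{requests} distinct indices $i$ one after another, receiving $\omega(x_i)$ whenever $x_i\in Y$.

A tuple in $(U\cup Y)^R$ is \textbf{self-fulfilling} if the prober requests only indices $i$ with $x_i\in Y$, and requests all of them before it halts.
\end{definition}

\begin{example}
A membership comparator computes from $x_1,\dots,x_R$ a set of indices different from $\{i:x_i\in Y\}$. The prober which requests this set has no self-fulfilling tuple. In general, later requests may depend on earlier witnesses.
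\end{example}

\begin{lemma}\label{lem:fix}
If a prober has no self-fulfilling tuple, then some nondeterministic circuit of size polynomial in $T,R,\ell$ accepts all of $U$ and nothing from $Y$.
\end{lemma}
\begin{proof}
Let $N:=\lceil(R+1)\ln(2R)\rceil$ and $\gamma:=1/(2R^2N)$. We first show that for all distributions $\mathcal D_U$ on $U$ and $\mathcal D_Y$ on $Y$ there is a nondeterministic circuit $B$, of fixed polynomial size, with
\begin{equation}\label{eq:gap}
\Pr_{x\sim\mathcal D_U}[B\text{ accepts }x]-\Pr_{y\sim\mathcal D_Y}[B\text{ accepts }y]\ \ge\ \gamma .
\end{equation}

\emph{The experiments.} Give each of the $R$ indices $N$ \emph{slots}. Each slot independently receives a uniform \emph{colour} from $\{0,\dots,R\}$, a sample from $\mathcal D_U$ and a sample from $\mathcal D_Y$. In experiment $j\in\{0,\dots,R\}$, the slots of colours $1,\dots,j$ \emph{show} their sample from $\mathcal D_Y$, and the others show their sample from $\mathcal D_U$. A \emph{selection} picks one slot for each index, and thus shows an input for the prober. Let $E_j$ be the event that for some selection
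\begin{itemize}
\item the prober makes at least $j$ requests, and the first $j$ go to slots of colours $1,\dots,j$ in this order;
\item all other selected slots have colour $0$.
\end{itemize}
Checking this needs witnesses only for the colours $1,\dots,j-1$. So for $j\geq 1$ the event is also defined in experiment $j-1$. Let $p_j$ be its probability in experiment $j$, and $p'_j$ its probability in experiment $j-1$.

The event $E_0$ says that each index has a slot of colour $0$. Thus $p_0\ge1-Re^{-N/(R+1)}\ge1/2$. And $p_R=0$, since a selection as in $E_R$ would show a self-fulfilling tuple.

\emph{We have $p'_{j+1}\ge p_j$ for $j<R$.} Condition on all samples, on the set $S$ of slots with colour $0$ or $j+1$, and on the colours outside $S$. This fixes the strings shown in experiment $j$. For $z\in S$ let $\xi_z$ be true if $z$ has colour $0$; these are independent fair bits.

Call a selection a \emph{candidate} if its first $j$ requests go to colours $1,\dots,j$ in this order, and its other slots lie in $S$. This does not depend on the $\xi_z$. A candidate shows exactly $j$ strings from $Y$, and these are the first $j$ requested. As the tuple is not self-fulfilling, the prober makes a further request, which goes to a slot in $S$.

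So $E_{j+1}$ is expressed by a DNF with one term per candidate, containing $\ol{\xi_z}$ for the slot of this further request, and $\xi_z$ for the other selected slots in $S$. Removing all negations gives a DNF expressing $E_j$. It suffices to see that removing the negations of one variable $\xi_z$ never increases the probability of a DNF. Fix all other variables. If some term is now satisfied, or all terms are falsified, then nothing changes. Otherwise the probability is at least $1/2$ before the removal, and exactly $1/2$ after it.

\emph{The circuit.} We get $\sum_{j=1}^R(p'_j-p_j)\ge p_0-p_R\ge1/2$, so $p'_j-p_j\ge1/(2R)$ for some $j$. Pass from experiment $j-1$ to experiment $j$ one slot at a time. In one of these $RN$ steps, say at slot $z$, the probability of $E_j$ drops by at least $\gamma$. Fix all colours, and the samples of all other slots, such that the drop is still at least $\gamma$. Then $z$ has colour $j$.

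The circuit $B$ takes the string shown by $z$ as input, guesses a selection, and checks the conditions of $E_j$ by running the prober. The colours, the other strings shown, and the witnesses for the colours $1,\dots,j-1$ are built in. No witness for the input is needed. This proves \eqref{eq:gap}.

\emph{Amplification.} Consider the finite zero-sum game where one player picks a circuit $B$ of the above size, the other picks $(x,y)\in U\times Y$, and the payoff is $B(x)-B(y)$. Applying \eqref{eq:gap} to the marginals of a mixed strategy of the second player shows that the value is at least $\gamma$. By the minimax theorem there is a distribution on circuits under which the acceptance probability of each $x\in U$ exceeds that of each $y\in Y$ by at least $\gamma$.

By Hoeffding's inequality, some list of $O(\ell/\gamma^2)$ circuits approximates all these at most $2^\ell$ probabilities within $\gamma/3$. So there is a number $\theta$ such that the elements of $U$ are accepted by at least $\theta$ circuits of the list, and those of $Y$ by fewer. The final circuit guesses the guess bits of all circuits in the list, and checks that at least $\theta$ of them output $1$. \qed
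\end{proof}

\subsection{Hiding the chain}\label{sec:hide}

Chains require unique solutions, so we first isolate. Consider integers $s\ge2$ and $\rho$ with $\log_2s\le\rho\le s$, and let
\[
r:=2^\rho\ge s,\qquad g:=s+(s+1)\lceil s/\rho\rceil .
\]

\begin{lemma}\label{lem:iso}
There are non-empty sets $U,Y$ of clause-sets over the same $g$ variables, encoded by strings of length $\ell=r^{O(1)}$, with the following properties. The members of $U$ are unsatisfiable, and those of $Y$ have exactly one total satisfying assignment. If a nondeterministic circuit of size $L$ accepts all of $U$ and nothing from $Y$, then $\mathrm{UNSAT}_s$ has a nondeterministic circuit of size $L\cdot r^{O(1)}$.
\end{lemma}
\begin{proof}
We use the isolation lemma of \cite{VV}, in the form of \cite[Section 17.4]{AB}. Choose $h\in\{2,\dots,s+1\}$ and then $h$ affine equations over $\mathrm{GF}(2)$ uniformly at random. Then for any non-empty subset of $\{0,1\}^s$, exactly one of its elements solves the system with probability at least $1/(8s)$. There are $2^{O(s^3)}$ clause-sets over $s$ variables with clause-length at most $3$. So there is a list of $O(s^4)$ systems containing an isolating system for each satisfiable one.

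Pad each system to $s+1$ equations by trivial ones. Split each equation into $\lceil s/\rho\rceil$ pieces with at most $\rho$ variables, and introduce a variable for each partial sum. This expresses the system by $O(s^2r)$ clauses over $g$ variables, and preserves the number of solutions. Form all unions of such an encoded system with a clause-set as above. Let $U$ and $Y$ consist of the unions with no solution and with one solution, respectively. A clause-set is in $\mathrm{UNSAT}_s$ iff the given circuit accepts all of its $O(s^4)$ unions. \qed
\end{proof}

The witness of a member of $Y$ is its solution. We now let $F$ depend on a tuple from $U\cup Y$, in such a way that a prober can open blocks by requests. For a vector $X$ and a bit $c$, let $X\oplus c$ be $X$ with $c$ added to every entry modulo $2$.

\begin{definition}\label{def:hidden}
Identify the $r$ blocks with $\{0,1\}^\rho$. Consider a tuple $\mathbf x$ of $R:=r(2r+2)$ members of $U\cup Y$, named $I_{u,v,e}$ and $J_{u,e}$ for blocks $u,v$ and $e\in\{0,1\}$. Each $X_u$ consists of two vectors $X^1,X^2$ of $g$ variables, a vector $X^3$ of $\rho$ variables, and two variables $c_1,c_2$. The clause-set $F(\mathbf x)$ is given by Definition \ref{def:chain} with the following data.
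\begin{itemize}
\item $H_u$ states that, for $v:=X^3\oplus c_1$, the vector $X^1\oplus c_1$ satisfies $I_{u,v,c_2}$ and the vector $X^2\oplus c_2$ satisfies $J_{u,c_1}$.

Explicitly, for each of the $4r$ assignments $\tau$ to $X^3,c_1,c_2$, write the two selected clause-sets over $X^1$ and $X^2$, flip the signs as prescribed, and add to every clause the $\rho+2$ literals falsified by $\tau$.
\item $H_{u,v}$, for $v\ne u$, consists of the two clauses stating $X^3\oplus c_1\ne v$.
\end{itemize}
\end{definition}

So $F(\mathbf x)$ can be computed in time $r^{O(1)}$, its frame does not depend on $\mathbf x$, and its number of variables is
\begin{equation}\label{eq:n}
n=r(2g+\rho+4)=O(rs^2/\rho).
\end{equation}

The prober has no control over the witnesses it receives. The two masks $c_1,c_2$ nevertheless let it make a quarter of any list true.

\begin{lemma}\label{lem:open}
A prober can carry out an opening rule in polynomial time, with two requests per opening. If it makes no other requests and $\mathbf x$ is self-fulfilling, then $F(\mathbf x)$ is a chain fitting the final state.
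\end{lemma}
\begin{proof}
To open $u$, let $v$ be the last open block, or $v:=u$ if there is none. The prober chooses bits $e_1,e_2$, requests $I_{u,v,e_2}$ and $J_{u,e_1}$, obtaining witnesses $\omega_1$ and $\omega_2$, and defines $\sigma_u$ by
\[
(X^1,X^3,c_1):=(\omega_1,v,0)\oplus e_1,\qquad (X^2,c_2):=(\omega_2,0)\oplus e_2 .
\]
The bits and the order of the requests depend on the list. All its entries become true automatically, except those of the form $t(x)$ with $x\in\lit(X_u)$.

Assume that at least half of these entries concern $X^1,X^3,c_1$. Then set $e_2:=0$, and request $I_{u,v,0}$ first. The two values of $e_1$ now give known, complementary assignments to these variables, and one of them makes at least half of the entries concerned true. Choose this value, and request $J_{u,e_1}$. In the other case set $e_1:=0$, request $J_{u,0}$ first, choose the better value of $e_2$ for the entries concerning $X^2,c_2$, and request $I_{u,v,e_2}$.

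Let $\mathbf x$ be self-fulfilling. If $u$ is never opened, then all $I_{u,v,e}$ and $J_{u,e}$ lie in $U$, and $u$ is dead. If $u$ is opened, then precisely the two requested clause-sets among these lie in $Y$. So $\sigma_u$ is the only solution of $H_u$, and $u$ points precisely to the block opened before it, if there is one. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathcal A$ be a polynomial-time $k$-steering algorithm using $\Oext$.
\begin{enumerate}
\item Assume (H1), and let $\varepsilon>0$. Then for infinitely many $n$ there is $F$ with $n(F)=n$ on which $\mathcal A$ needs $\Omega\big(n^{-\varepsilon}\sqrt{n/2^{k(n)}}\big)$ calls.
\item Assume (H2). Then for infinitely many $n$ there is $F$ with $n(F)=n$ on which $\mathcal A$ needs $\Omega\big(\sqrt{n/2^{k(n)}}/\log n\big)$ calls.
\end{enumerate}
The constants may depend on $\mathcal A$. Both parts also hold if $\mathcal A$ receives advice of polynomial length depending on $n(F)$.
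\end{theorem}
\begin{proof}
Consider $s,\rho,r$ as above, $n$ as in \eqref{eq:n}, and $k:=k(n)$. There is $m=r^{O(1)}$, $m\ge3$, which bounds the running time of $\mathcal A$, and the number of steering clauses per call, on all inputs $F(\mathbf x)$ for legal answers. Let
\[
Q:=\frac15\sqrt{\frac r{2^k\ln m}} .
\]
From $\ln m=O(\rho)$ and \eqref{eq:n} we get $Q=\Omega(\sqrt{n/2^k}/s)$.

Define a prober as follows, with the parameters and the advice built in. On input $\mathbf x$ it computes $F(\mathbf x)$ and runs $\mathcal A$ on it. The calls are answered by the adversary of Lemma \ref{lem:adv}, with the opening rule of Lemma \ref{lem:open}. The prober halts at the first of these events:
\begin{enumerate}
\item[(a)] $\mathcal A$ exceeds the bound $m$, or makes a call not permitted by Definition \ref{def:steer}.
\item[(b)] $\mathcal A$ outputs a set $M$. Before halting, the prober opens or closes a block as in Lemma \ref{lem:adv}, Part 2.
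\item[(c)] $\mathcal A$ makes call number $\lceil Q\rceil$, which is not answered.
\end{enumerate}
Calls are answered only if $Q>1$, and then $2^k<r$. So the cost of the prober is $r^{O(1)}$.

Assume that some $\mathbf x$ is self-fulfilling. By Lemma \ref{lem:open}, $F(\mathbf x)$ is a chain fitting the final state. By Lemma \ref{lem:adv} all answers were legal, which excludes (a). In case (b) the output of $\mathcal A$ would be wrong. So we have (c), and $\mathcal A$ needs $Q$ calls on $F(\mathbf x)$.

If there is no self-fulfilling tuple, then Lemmas \ref{lem:fix} and \ref{lem:iso} give a nondeterministic circuit for $\mathrm{UNSAT}_s$ of size $2^{c\rho}$, where $c\ge1$ depends only on $\mathcal A$.

For Part 1 we may assume $\varepsilon\le1$, and choose $\rho:=\lceil\varepsilon^{-1}\log_2s\rceil$ for large $s$. Then $2^{c\rho}=s^{O(1)}$, so by (H1) a self-fulfilling tuple exists for infinitely many $s$. The bound follows from $s\le r^\varepsilon\le n^\varepsilon$.

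For Part 2 we may assume $\delta\le1$, and choose $\rho:=\lfloor\delta s/c\rfloor$ for large $s$. By (H2) a self-fulfilling tuple exists for infinitely many $s$, and now $s=O(\rho)=O(\log n)$. \qed
\end{proof}

\section{The new algorithms}\label{sec:alg}

Overlapping steering clauses give a small improvement over $\mathcal A_{01}$.

\begin{theorem}\label{thm:explicit}
There are oblivious polynomial-time $0$-steering algorithms, with at most $n=n(F)$ positive steering clauses per call, which compute a maximal autarky by $O(\sqrt{n/\log n})$ calls of $\Oext$ and by $O(\sqrt{n\log n})$ calls of $\Ostd$, respectively.
\end{theorem}
\begin{proof}
We maintain the composition $\varphi$ of the autarkies found, and the set $W$ of variables which are neither in $\var(\varphi)$ nor known to be outside $A(F)$. Let $N:=|W|$. For $N<16$ we test the remaining variables one by one, with unit steering clauses.

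Otherwise let $h:=\lfloor\frac14\log_2N\rfloor$ and $d:=\lfloor\sqrt{N/h}\rfloor$. Partition $W$ into $2dh\le N$ parts of nearly equal size, so that each has at least $N/(4dh)$ elements. Arrange them in $d$ groups of $2h$ parts. Let $P$ consist of all unions of $h$ parts from the same group, so that $|P|\le d\,4^h\le N$, and call the oracle on $t(F)\cup P$.

A satisfying assignment yields an autarky which meets more than $h$ parts of every group, and so assigns more than $dh\ge\sqrt{Nh}/2$ variables of $W$. A refutation must use a clause of $P$, since $t(F)$ is satisfiable. So an answer $(0,V)$ excludes at least $N/(4d)\ge\sqrt{Nh}/4$ variables of $W$ from $A(F)$. Thus $N$ is halved within $O(\sqrt{N/\log N})$ calls, and summation gives the first bound.

If $t(F)\cup P$ is unsatisfiable, then some clause of $P$ is disjoint from $A(F)$. With $\Ostd$ we find such a clause by $O(\log n)$ further calls, halving $P$ each time. This gives the second bound. \qed
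\end{proof}

To save this last factor, and to make use of new variables, we need steering clauses for which the mere fact of unsatisfiability is informative.

\begin{lemma}\label{lem:table}
Consider $n\ge3$ variables, an integer $1\le a\le n$, and a real number $0<h\le a/6$. Let $\Lambda:=\ln(e^2n/a)$ and $d:=\lceil2h\Lambda/\ln n\rceil$. Then $d\le n$, and there are sets $P_1,\dots,P_d$, each of at most $n^3$ positive clauses, such that:
\begin{enumerate}
\item no set of at most $h$ variables hits any $P_i$;
\item every set of $a$ variables hits some $P_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
From $a\Lambda\le2n$ we get $d\le\lceil 2n/(3\ln n)\rceil\le n$. Choose $n^3$ clauses for each $P_i$ independently, including each variable independently with probability $1-n^{-1/h}$. A given set of $b$ variables is disjoint from a given clause with probability $n^{-b/h}$.

For $b\le h$ the set hits $P_i$ with probability at most $(1-1/n)^{n^3}\le e^{-n^2}$. So Property 1 fails with probability at most $n2^ne^{-n^2}<1/2$.

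For $b=a$ the set fails to hit $P_i$ with probability at most $n^{3-a/h}\le n^{-a/(2h)}$, and thus fails for all $i$ with probability at most $e^{-a\Lambda}$. So Property 2 fails with probability at most $(en/a)^ae^{-a\Lambda}=e^{-a}<1/2$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For $2^k\le n=n(F)$, an oblivious $k$-steering algorithm with at most $n^4$ steering clauses per call computes a maximal autarky by
\[
O\Big(\sqrt{\frac n{2^k\log n}}+\log n\Big)
\]
calls of $\Ostd$. It runs in polynomial time, given a table of polynomial size which depends only on $n$ and $k$.
\end{theorem}
\begin{proof}
Assume $n\ge3$. Let $\varphi$ be the composition of the autarkies found so far, let $W:=\var(F)\setminus\var(\varphi)$, and let $M:=A(F)\cap W$. There is one phase for each power of two $a\le n$, in decreasing order. The phase starts with $|M|<2a$ and ends with $|M|<a$. After the phase $a=1$, the autarky $\varphi$ is therefore maximal.

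For phase $a$ the table holds $P_1,\dots,P_d$ from Lemma \ref{lem:table}, with
\[
h:=\min\big(a/6,\ \sqrt{a\,2^k\ln n/\Lambda}\big).
\]
Divide them into $\lceil d/2^k\rceil$ batches of at most $2^k$ members. For a batch, map the assignments $\beta$ to $k$ new variables onto its members. For each $\beta$ and each clause $C$ of the corresponding member, form a steering clause from $C\cap W$ and the $k$ literals falsified by $\beta$. The resulting call is satisfiable iff $M$ hits a member of the batch. Repeat it, updating $\varphi$ and $W$, until the answer is $0$, and then go to the next batch.

Since $M$ only shrinks, at the end of the phase it hits no $P_i$, and so $|M|<a$ by Property 2. By Property 1, each satisfying assignment removes more than $h$ variables from $M$. So the number of calls in the phase is at most
\[
\frac{2a}h+\Big\lceil\frac d{2^k}\Big\rceil\ \le\ 14+4\sqrt{\frac{a\Lambda}{2^k\ln n}} .
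\]
For $n/2^{i+1}<a\le n/2^i$ we have $a\Lambda\le n(i+3)/2^i$, and summation over $i$ gives the bound. \qed
\end{proof}

Theorems \ref{thm:obl} and \ref{thm:upper} together yield:

\begin{corollary}\label{cor:tight}
Fix $c\ge4$. For even $n$ and $2^k\le n/\log^3n$, the optimal worst-case number of calls of an oblivious $k$-steering algorithm with at most $n^c$ steering clauses per call is $\Theta(\sqrt{n/(2^k\log n)})$. This holds for $\Ostd$ as well as for $\Oext$, and for computing $A(F)$ as well as for computing a maximal autarky.
\end{corollary}

\section{Conclusion and outlook}\label{sec:concl}

We measured the simplicity of a call $t(F)\cup G$ by the number of its new variables. Without new variables, the worst-case number of calls of $\Oext$ made by deterministic algorithms is as follows:
\begin{itemize}
\item oblivious, with $\lceil\sqrt n\rceil$ steering clauses per call: $\Theta(\sqrt n)$, for even $n$;
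\item oblivious, with $n^c$ steering clauses per call for fixed $c\ge1$: $\Theta(\sqrt{n/\log n})$, for even $n$;
\item polynomial time, reading $F$: $O(\sqrt{n/\log n})$, and infinitely often $\Omega(n^{1/2-\varepsilon})$ under (H1) and $\Omega(\sqrt n/\log n)$ under (H2).
\end{itemize}
So under (H2) the bound of \cite{KM} can be improved in this model by at most a factor $O(\log n)$. Under (H1), a polynomial-time steering algorithm with polylogarithmically many calls, such as binary search, needs $(1-\varepsilon)\log_2n$ new variables for infinitely many $n$. Given the table of Theorem \ref{thm:upper}, $\lfloor\log_2n\rfloor$ new variables suffice for $O(\log n)$ calls.

\begin{question}
Can the remaining gap of $\sqrt{\log n}$ under (H2) be closed? It arises because each block of Definition \ref{def:hidden} then has $\Theta(\log n)$ variables.
\end{question}

\begin{question}
Can the tables of Lemma \ref{lem:table} be constructed in deterministic polynomial time?
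\end{question}

\begin{question}
Does Theorem \ref{thm:main}, Part 1, already follow from $\mathrm P\ne\mathrm{NP}$ for algorithms without advice? Does it extend to calls in which $t(F)$ is replaced by arbitrary sub-instances of $t(F)$ or of $F$?
\end{question}

\end{document}
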